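\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tilA}{\tilde{A}}
\newcommand{\tilL}{\tilde{L}}
\newcommand{\tilM}{\tilde{M}}
\newcommand{\wn}[1]{\|#1\|_{W^{-1}}}

\title{A note on the eigenvalues of preconditioned weighted least squares,
       with a short proof of the Gratton--G\"urol--Simon--Toint bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted least-squares problems with a square nonsingular model matrix and a
symmetric positive-definite weight are considered, the preconditioner being
built from a nonsingular approximation of the model matrix. The eigenvalue
bound of Gratton, G\"urol, Simon and Toint is derived from one triangle
inequality in the weighted norm. The same argument gives a stronger bound, in
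which the approximation error is multiplied only by the square root of the
condition number of the weight. A small example shows that this square root
cannot be improved, and the bound is applied to the background term of
weakly-constrained 4D-Var.
\end{abstract}

\section{Introduction}

Weighted linear least-squares problems
\[
\min_{x\in\R^n}\ \tfrac12\wn{Ax-b}^2,
\]
where $W$ is symmetric positive-definite, are at the core of variational data
assimilation (see \cite{Dauz} for a survey). When they are large, one usually
applies a Krylov method to the normal equations
\[
(A^TW^{-1}A)x=A^TW^{-1}b.
\]
If $A$ is square and nonsingular, as we assume throughout, any nonsingular
approximation $\tilA$ of $A$ supplies a preconditioner $P=\tilA^TW^{-1}\tilA$.
The question is then how far the eigenvalues of $P^{-1}A^TW^{-1}A$ can be from
one.

Braess and Peisker \cite{BP} found that such preconditioners can perform badly
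even when $W=I_n$. For general $W$, Gratton, G\"urol, Simon and Toint
\cite[Theorem~2.1]{GGST} enclosed the eigenvalues in a ball around one, whose
radius depends on the error $E=A\tilA^{-1}-I_n$ and on the condition number of
$W$. They pass to a similar matrix, expand it as
$I_n+E+WE^TW^{-1}+WE^TW^{-1}E$, bound the eigenvalues by means of a matrix norm
and estimate the last three terms separately. The same expansion is used for
$W=I_n$ by Wathen \cite{Wath}, as recounted in \cite[Section~2]{LNZ}.

Two later works are close to ours. Lazzarino, Nakatsukasa and Zerbinati
\cite[Section~3]{LNZ} use similarity transformations to identify the eigenvalues
with the squared singular values of $A\tilA^{-1}$ in the weighted inner product.
Tabeart and Pearson \cite[proof of Theorem~1]{TP} start, as we do, from a
Rayleigh quotient. They convert its numerator and denominator to the Euclidean
norm, and the resulting interval does not shrink to one as $E\to0$ unless $W$ is
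a multiple of the identity.

The aim of this note is to give a simpler proof of the theorem of \cite{GGST}.
Each eigenvalue is the squared weighted length of a vector $y+Ey$, where $y$ has
weighted length one. We apply the triangle inequality to this sum first, and
change norms only in the error term $Ey$. No similarity transformation, matrix
expansion, matrix square root or perturbation theorem is needed. The tools are
classical, and the step is the one behind the familiar estimate
$|\sigma_i(I_n+X)-1|\le\|X\|_2$ for singular values \cite[Section~8.6]{GVL}.
Our contribution is to use it in the weighted norm, where it both shortens the
proof and strengthens the conclusion.

Section~\ref{main-s} contains the proof and a corollary on conditioning.
Section~\ref{example-s} tests the bound on an example, Section~\ref{da-s}
applies it to data assimilation, and Section~\ref{concl-s} concludes.

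\section{The spectrum of the preconditioned normal equations}\label{main-s}

Write $\kappa_2(W)=\|W\|_2\|W^{-1}\|_2$, and let $\mathcal{B}(a,r)$ be the closed
ball with centre $a$ and radius $r$. For a real or complex vector $z$, let
$\wn{z}=(z^*W^{-1}z)^{1/2}$. The eigenvalues of $W^{-1}$ lie between
$1/\|W\|_2$ and $\|W^{-1}\|_2$, so that
\begin{equation}\label{norms}
\wn{z}\le\|W^{-1}\|_2^{1/2}\,\|z\|_2
\quad\text{and}\quad
\|z\|_2\le\|W\|_2^{1/2}\,\wn{z}.
\end{equation}
Inclusion \eqref{ball} below is Theorem~2.1 of \cite{GGST}, under the same
assumptions.

\begin{theorem}\label{main}
Suppose that $A,\tilA\in\R^{n\times n}$ are nonsingular and that
$W\in\R^{n\times n}$ is symmetric positive-definite. Set
\[
A_p=(\tilA^{-1}W\tilA^{-T})(A^TW^{-1}A),\qquad
E=A\tilA^{-1}-I_n,\qquad
\delta=\sqrt{\kappa_2(W)}\,\|E\|_2 .
\]
Then every eigenvalue $\lambda$ of $A_p$ is real and positive, and satisfies
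\begin{equation}\label{root}
|\sqrt{\lambda}-1|\le\delta .
\end{equation}
In particular,
\begin{equation}\label{ball}
\sigma(A_p)\subset
\mathcal{B}\Big(1,\,(1+\kappa_2(W))\|E\|_2+\kappa_2(W)\|E\|_2^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
Take $x\neq0$ with $A^TW^{-1}Ax=\lambda\,\tilA^TW^{-1}\tilA x$, scaled so that
$y=\tilA x$ has $\wn{y}=1$. Multiplying by $x^*$ gives $\lambda=\wn{Ax}^2>0$.
Since $Ax=y+Ey$, the triangle inequality and \eqref{norms} give
\begin{equation}\label{chain}
|\sqrt{\lambda}-1|\ \le\ \wn{Ey}\ \le\ \|W^{-1}\|_2^{1/2}\,\|E\|_2\,\|y\|_2
\ \le\ \delta .
\end{equation}
Hence $|\lambda-1|\le 2\delta+\delta^2$, and \eqref{ball} follows because
$2\sqrt{\kappa_2(W)}\le1+\kappa_2(W)$.
\end{proof}

The last step only weakens the bound to the form stated in \cite{GGST}. The
radius $2\delta+\delta^2$ is smaller than that in \eqref{ball} by
$(\sqrt{\kappa_2(W)}-1)^2\|E\|_2$. Thus the eigenvalues stay bounded as soon as
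$\sqrt{\kappa_2(W)}\,\|E\|_2=\mathcal{O}(1)$, whereas \eqref{ball} guarantees
this only when $\kappa_2(W)\|E\|_2=\mathcal{O}(1)$.

We next bound the ratio of the extreme eigenvalues of $A_p$, which is the
relative condition number studied in \cite{BP,GGST}. For $W=I_n$, this passage
from singular values to conditioning is also made in \cite[Section~2]{LNZ}.

\begin{corollary}\label{cond}
Under the assumptions of Theorem~\ref{main}, if $\delta<1$, then
\[
\frac{\lambda_{\max}(A_p)}{\lambda_{\min}(A_p)}
\le\left(\frac{1+\delta}{1-\delta}\right)^2 .
\]
\end{corollary}

\begin{proof}
By \eqref{root}, all eigenvalues lie in $[(1-\delta)^2,(1+\delta)^2]$.
\end{proof}

This contains Corollary~2.3 of \cite{GGST}, which bounds the same ratio by
$(1+r)/(1-r)$ when the radius $r$ in \eqref{ball} is less than one. Indeed,
$2\delta+\delta^2\le r<1$ implies that $\delta<1$, $(1+\delta)^2\le1+r$ and
$(1-\delta)^2\ge1-r$. For $\kappa_2(W)=10^4$, the condition $r<1$ requires
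$\|E\|_2<10^{-4}$, while Corollary~\ref{cond} applies whenever
$\|E\|_2<10^{-2}$.

\section{A two-dimensional example}\label{example-s}

To see how much is lost in \eqref{root}, we take the example of
\cite[Section~3]{GGST} and leave the size of the error free. For $\alpha\ge1$
and $\epsilon>0$, let
\[
A=\begin{pmatrix}1&0\\ \alpha&1\end{pmatrix},\qquad
\tilA=\begin{pmatrix}1&0\\ \alpha+\epsilon&1\end{pmatrix},\qquad
W=\begin{pmatrix}\alpha&0\\0&1\end{pmatrix}.
\]
Then
\[
E=\begin{pmatrix}0&0\\-\epsilon&0\end{pmatrix}
\quad\text{and}\quad
\tilA A_p\tilA^{-1}=W(I_2+E)^TW^{-1}(I_2+E)
=\begin{pmatrix}1+\alpha\epsilon^2&-\alpha\epsilon\\-\epsilon&1\end{pmatrix},
\]
so that $\kappa_2(W)=\alpha$, $\|E\|_2=\epsilon$ and
$\delta=\epsilon\sqrt{\alpha}$. The last matrix has trace $2+\delta^2$ and
determinant one. Its eigenvalues are therefore given by
\[
\sqrt{\lambda_\pm}=\sqrt{1+\delta^2/4}\pm\delta/2,
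\qquad\text{whence}\qquad
\sqrt{\lambda_+}-1\ge\max\{\delta/2,\ \delta-1\}.
\]
For any prescribed values of $\kappa_2(W)$ and $\|E\|_2$, the bound \eqref{root}
is thus attained to within a factor of two, and the factor tends to one as
$\delta\to\infty$. In particular, $\sqrt{\kappa_2(W)}$ cannot be replaced by a
smaller power of $\kappa_2(W)$.

For $\epsilon=1/\alpha$, it is computed in \cite{GGST} that both eigenvalues tend
to one as $\alpha\to\infty$, although the radius in \eqref{ball} is
$1+2/\alpha$. Inequality \eqref{root} predicts this behaviour, since
$\delta=\alpha^{-1/2}$.

\section{Application to weakly-constrained 4D-Var}\label{da-s}

In the state formulation of weakly-constrained 4D-Var with $N$ sub-windows
\cite[Section~4]{GGST}, each Gauss--Newton step involves the matrix
$L^TD^{-1}L+H^TR^{-1}H$. The second term comes from the observations. In the
first, called the background term, $D$ is a symmetric positive-definite
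covariance matrix and
\[
L=\begin{pmatrix}I_n&&&\\-M_1&I_n&&\\&\ddots&\ddots&\\&&-M_N&I_n\end{pmatrix},
\]
where the $M_j\in\R^{n\times n}$ are the linearized models. Replacing each $M_j$
by some $\tilM_j$ gives a nonsingular matrix $\tilL$ and a preconditioner
$\tilL^TD^{-1}\tilL$. As in \cite{GGST}, we consider its effect on the background
term only, for two choices of $\tilM_j$ suited to parallel computation.

\begin{corollary}\label{da}
Every eigenvalue $\lambda$ of $(\tilL^{-1}D\tilL^{-T})(L^TD^{-1}L)$ satisfies
$|\sqrt{\lambda}-1|\le\sqrt{\kappa_2(D)}\,\rho$, where
\[
\rho=\begin{cases}
\max_j\|M_j\|_2 & \text{if $\tilM_j=0$ for all $j$},\\[1ex]
\sqrt{N(N+1)/2}\ \max_j\|I_n-M_j\|_2 & \text{if $\tilM_j=I_n$ for all $j$}.
\end{cases}
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, it suffices to show that $E=L\tilL^{-1}-I$ satisfies
$\|E\|_2\le\rho$. Let $y=\tilL x$, with blocks indexed by $0,\dots,N$. Then
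$Ey=(L-\tilL)x$, so that
\[
\|Ey\|_2^2=\sum_{j=1}^N\|(\tilM_j-M_j)x_{j-1}\|_2^2
\le\max_j\|\tilM_j-M_j\|_2^2\ \sum_{j=1}^N\|x_{j-1}\|_2^2 .
\]
In the first case $x=y$, and the last sum is at most $\|y\|_2^2$. In the second,
$x_{j-1}=y_0+\dots+y_{j-1}$. The Cauchy--Schwarz inequality then gives
$\|x_{j-1}\|_2^2\le j\|y\|_2^2$, and the sum is at most
$\frac12N(N+1)\|y\|_2^2$.
\end{proof}

This implies Corollary~4.2 of \cite{GGST}, by the last line of the proof of
Theorem~\ref{main}. It also replaces the factor $\sqrt{(nN+1)(nN+2)/2}$ that
appears there by a smaller one, independent of the state dimension $n$.

\section{Conclusions}\label{concl-s}

For square nonsingular $A$ and $\tilA$ and symmetric positive-definite $W$, the
eigenvalue bound of Gratton, G\"urol, Simon and Toint reduces to the single chain
of inequalities \eqref{chain}. This chain also shows that the worst-case distance
of the spectrum from one is governed by $\sqrt{\kappa_2(W)}\,\|E\|_2$, and the
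example confirms that this is the right scale. The estimate may still be
pessimistic for a particular problem, and our application to 4D-Var does not
account for the observation term.

\end{document}
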